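# Divergence of nonnegative mollification: the uniform density under Gaussian noise, and the sharp Sobolev threshold for smooth noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the convolution is injective, deconvolution by mollification is consistent for every square integrable density, and its variational form has been recommended as a way to enforce nonnegativity. We show that this constraint preserves the stability of the method but can destroy its consistency. For the uniform density, Gaussian noise and any even nonnegative mollifier with a finite fourth moment, the $L^2$ norm of the constrained solution tends to infinity as the regularization parameter tends to zero, even with exact data. We then determine how much smoothness restores convergence. Suppose that the mollifier is nonnegative and of order $d\in(0,2]$, and that the noise density has square integrable derivatives of all orders and an almost everywhere nonzero Fourier transform. Then the constrained solution converges for all densities in $H^s$ if and only if $s\ge d$. The divergence persists with estimated data, provided the instability index times the mean data error stays bounded.

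## 1 Introduction

Linear estimators of a density observed through additive noise usually take negative values. When the estimator minimizes a functional, a natural remedy is to minimize over nonnegative functions only. Maréchal, Simar and Vanhems [10] brought variational mollification to density deconvolution and proved its consistency for every density in $L^2$ (their Theorem 7). In their Section 4.2 they argue that the stability of the variational problem makes a positivity constraint harmless. They count this as an advantage over deconvolution kernels and the spectral cutoff.

We ask how far their consistency theorem extends to the constrained method. Throughout, the convolution is injective and the mollifier is a probability density of order $d\in(0,2]$. We shall prove that:

1. the constrained method is as stable as the unconstrained one, up to a constant, and converges for every density in $H^d$ (Proposition 1 and Theorem 2);
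2. it diverges in $L^2$ for the uniform density, if the noise is Gaussian and the mollifier is even with a finite fourth moment (Theorem 5);
3. for every $s<d$ it diverges for some density in $H^s$, if all derivatives of the noise density are square integrable (Theorem 10);
4. both examples persist with estimated data, for parameter choices that keep the amplified data error bounded (Corollary 13).

Gaussian noise with a uniform mollifier is one of the two designs simulated in [10]. In both of our examples the norm of the solution tends to infinity along every sequence of parameters tending to zero.

Section 2 fixes the setting and discusses earlier work. Section 3 defines the constrained method and proves the positive results. Section 4 contains the two counterexamples, and Section 5 draws their consequences. Section 6 concludes, and an appendix collects the classical facts about polynomials that we use.

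## 2 Setting

### 2.1 Model and assumptions

We observe copies of $Y=X+\varepsilon$, where $X$ and $\varepsilon$ are independent with densities $f_\circ$ and $\gamma$. The density of $Y$ is $g_\circ=Tf_\circ$, where $Tf=\gamma*f$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R)$, and $\hat f(\xi)=\int e^{-2i\pi x\xi}f(x)\,dx$. The mollifier is $\varphi$, and $C_\beta$ is the convolution with $\varphi_\beta=\beta^{-1}\varphi(\cdot/\beta)$, for $0<\beta\le1$. We assume:

- (A1) $f_\circ\in L^2(\mathbb R)$, and $\hat\gamma\neq0$ almost everywhere;
- (A2) $\varphi$ is a probability density and $|1-\hat\varphi(\xi)|\asymp\min(|\xi|,1)^d$ for some $d\in(0,2]$, called its order.

A centered density with finite variance has order $2$. A symmetric stable density has order equal to its index.

Given data $g$, the mollification solution $f_\beta[g]$ minimizes

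$$\|C_\beta g-Tv\|^2+\|v-C_\beta v\|^2\tag{1}$$

over $v\in L^2(\mathbb R)$. Its Fourier transform is $\Phi_\beta\hat g$, where

$$\Phi_\beta=\frac{\overline{\hat\gamma}\,\hat\varphi_\beta}{|\hat\gamma|^2+|1-\hat\varphi_\beta|^2}.$$

The number $\|\Phi_\beta\|_\infty$ is called the *instability index* in [10].

We fix an even $C^\infty$ probability density $\psi$ supported in $[-1,1]$, and put $\psi_\lambda=\lambda^{-1}\psi(\cdot/\lambda)$. The letters $c,C$ denote positive constants that do not depend on $\beta$.

### 2.2 Overview of earlier results

Convergence rates for $f_\beta$ were obtained by Hohage, Maréchal, Simar and Vanhems [7], and on the circle by Karamehmedović, Maréchal and Petrov [8]. These results concern the unconstrained solution, which is given by a filter. For other operators, Alibaud, Maréchal and Saesor [1] and Bonnefond and Maréchal [2] proved convergence under a Sobolev condition tied to the order of the mollifier. Theorem 2 is an easy counterpart of their results, and we include it to make the threshold sharp.

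For small $\beta$, the penalty in (1) behaves like a multiple of the squared $H^d$ seminorm. When $f_\circ\notin H^d$, the closest theory is therefore that of *oversmoothing* penalties. Natterer [12] proved optimal rates for linear problems in Hilbert scales. Hofmann and Mathé [5] and Hofmann and Plato [6] allow a closed convex constraint set. They require an operator with a finite order of smoothing and a solution interior to the constraint set. Gaussian convolution is infinitely smoothing, and the nonnegative cone of $L^2$ has empty interior.

Our examples exploit the extra resolution that positivity provides near regions where a signal vanishes. This effect is well known; see Donoho, Johnstone, Hoch and Stern [4] and Morgenshtern and Candès [11]. The polynomial test functions that quantify it come from the Chebyshev–Markov theory of moments (see Karlin and Studden [9]). We also use two standard devices: a domain variation of Pohozaev type, and the gliding hump construction. What we add is that this extra resolution, combined with a smoothness penalty, forces the solution to concentrate.

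## 3 Nonnegative mollification

### 3.1 Definition

Let $f^+_\beta[g]$ be the minimizer of (1) over $v\ge0$. Let $S_\beta[g]$ be the minimizer when $C_\beta g$ is replaced by $g$, so that $f_\beta^+[g]=S_\beta[C_\beta g]$. Both exist and are unique, because $|\hat\gamma|\ge1/2$ near the origin and hence, by (A2),

$$\Lambda_\beta^{-2}:=\inf\big(|\hat\gamma|^2+|1-\hat\varphi_\beta|^2\big)\ge c\beta^{2d}.\tag{2}$$

Put $Lv=\beta^{-d}(v-C_\beta v)$. The symbol $\rho$ of $L$ satisfies

$$c\min(|\xi|,1/\beta)^d\le|\rho(\xi)|\le C|\xi|^d.\tag{3}$$

For $h\in L^2$ we write $u_\beta[h]=S_\beta[Th]$, or simply $u$. This function attains

$$V:=\min_{v\ge0}\ \beta^{-2d}\|T(v-h)\|^2+\|Lv\|^2 .$$

The map $u_\beta$ is positively homogeneous and commutes with translations.

### 3.2 Stability and consistency

**Proposition 1.** For small $\beta$ and all $g_1,g_2\in L^2$,
$$\|f^+_\beta[g_1]-f^+_\beta[g_2]\|\le C\|\Phi_\beta\|_\infty\|g_1-g_2\|.$$
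If $\gamma\in H^2$, then also $\|f_\beta^+[g_\circ]-u_\beta[f_\circ]\|\le C$.

PROOF. Let $e=S_\beta[g_1]-S_\beta[g_2]$. Adding the two variational inequalities gives
$$\|Te\|^2+\|e-C_\beta e\|^2\le\langle g_1-g_2,Te\rangle.$$
Hence $S_\beta$ is $\Lambda_\beta$-Lipschitz, and so is $f_\beta^+$. The second assertion follows from (2) and the bound $\|g_\circ-C_\beta g_\circ\|\le C\beta^d$.

Put $\mu=1/\Lambda_\beta$, which tends to zero with $\beta$. For small $\beta$, the infimum in (2) is attained at some $\xi_*$. There is $\xi$ between $0$ and $\xi_*$ with $|\hat\gamma(\xi)|=\mu$. By (A2),
$$|1-\hat\varphi_\beta(\xi)|\le C|1-\hat\varphi_\beta(\xi_*)|\le C\mu.$$
Thus $|\Phi_\beta(\xi)|\ge c\Lambda_\beta$. ■

**Theorem 2.** Assume (A1) and (A2). If $f_\circ\in H^d$, then $\|f^+_\beta[g_\circ]-f_\circ\|\to0$ as $\beta\downarrow0$.

PROOF. We have $f_\beta^+[g_\circ]=u_\beta[h]$ with $h=C_\beta f_\circ\ge0$. This is the projection of the unconstrained minimizer onto the nonnegative cone, for the norm $(\beta^{-2d}\|Tv\|^2+\|Lv\|^2)^{1/2}$. The projection does not increase the distance to $h$. By (2),

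$$c\|u_\beta[h]-h\|^2\le\int\frac{|\rho|^4\,|\hat f_\circ|^2}{\beta^{-2d}|\hat\gamma|^2+|\rho|^2}\,d\xi .$$

The integrand is at most $C|\xi|^{2d}|\hat f_\circ|^2$ and tends to zero almost everywhere. Finally, $h\to f_\circ$ in $L^2$. ■

### 3.3 Basic estimates

Both counterexamples are analyzed through the function
$$q:=\beta^{-2d}\,T^*T(h-u).$$

**Lemma 3.** Let $z\in L^2$ be nonnegative.

(a) $\langle q,z\rangle\le\langle Lu,Lz\rangle$, with equality if $z=\chi u$ and $\chi$ is bounded.

(b) $\langle q,h\rangle=V$ and $\|Lz\|^2\ge V+2\langle q,z-h\rangle$.

(c) $\|T(u-h)\|\le\beta^d\sqrt V$. If $\gamma\in H^j$, then $q\in C^j$ and $\|q^{(j)}\|_\infty\le C_j\beta^{-d}\sqrt V$.

PROOF. The minimizer is characterized by

$$u\ge0,\qquad \nu:=L^*Lu-q\ge0,\qquad \nu u=0\quad\text{almost everywhere}.\tag{4}$$

This gives (a). Adding $\langle q,u\rangle=\|Lu\|^2$ and $\langle q,h-u\rangle=\beta^{-2d}\|T(h-u)\|^2$ gives $\langle q,h\rangle=V$. Then
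$$\|Lz\|^2\ge2\langle Lu,Lz\rangle-\|Lu\|^2\ge2\langle q,z\rangle-V,$$
which proves (b). Part (c) follows from the definition of $V$ and the Cauchy–Schwarz inequality. ■

**Lemma 4.** Let $v\in L^2$ and $\lambda>0$.

(a) $\|L\psi_\lambda\|\le C\lambda^{-d-1/2}$.

(b) If $\theta\in C_c^\infty$ satisfies $\int\theta=\int x\theta=0$, and $\lambda\ge\beta$, then for every $x_0$
$$|\langle\theta((\cdot-x_0)/\lambda),v\rangle|\le C_\theta\,\lambda^{d+1/2}\|Lv\|.$$

(c) If $\chi=\mathbb 1_\Delta*\psi_\lambda$ for a bounded interval $\Delta$, then
$$\|L(\chi v)-\chi Lv\|\le C\big(\lambda^{-d}\|v\|+\lambda^{-d/2}\|v\|^{1/2}\|Lv\|^{1/2}\big).$$

PROOF. Part (a) follows from (3). For (b), apply the Cauchy–Schwarz inequality in the Fourier domain, using $|\rho(\xi)|\ge c\lambda^{-d}\min(|\lambda\xi|,1)^d$ and $\hat\theta(\xi)=O(\xi^2)$.

For (c), integrate $(1-e^{-2i\pi\xi x})(1-e^{-2i\pi\eta x})$ against $\beta^{-d}\varphi_\beta$. The result is $\rho(\xi)+\rho(\eta)-\rho(\xi+\eta)$, and the Cauchy–Schwarz inequality gives
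$$|\rho(\xi+\eta)-\rho(\xi)|\le|\rho(\eta)|+2|\rho(\eta)|^{1/2}|\rho(\xi)|^{1/2}.$$
By Minkowski's inequality, the left side of (c) is at most
$$\int|\hat\chi(\eta)|\big(|\rho(\eta)|\,\|v\|+2|\rho(\eta)|^{1/2}\|v\|^{1/2}\|Lv\|^{1/2}\big)\,d\eta.$$
Now use (3) and $|\hat\chi(\eta)|\le|\hat\psi(\lambda\eta)|/(\pi|\eta|)$. ■

## 4 Two counterexamples

### 4.1 Case I: the uniform density under Gaussian noise

**Theorem 5.** Let $f_\circ$ be the uniform density on $I=[-1,1]$, and let $\gamma$ be the $N(0,\sigma^2)$ density, with any $\sigma>0$. Let $\varphi$ be an even probability density with a finite fourth moment. Then
$$\|f_\beta^+[g_\circ]\|\longrightarrow\infty\qquad\text{as }\beta\downarrow0.$$

The idea is as follows. The fit term fixes about $N$ moments of $u$, where $N\to\infty$. Positivity then forces $u$ to reproduce the jumps of $f_\circ$ at a scale close to $N^{-2}$, which costs a penalty of nearly $N^6$. Stretching the jumps by a factor $1+1/N$ saves nearly $N^5$. If $\|u\|$ were bounded, $q$ would be too small for the fit term to offset this saving.

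Here $d=2$. By Proposition 1 and homogeneity, it suffices to treat $u=u_\beta[h]$ with $h=\mathbb 1_I$. We use the Chebyshev polynomials $t_k$, the function $R$ and the ellipses $\mathcal E_r$ of the appendix. All statements are for sufficiently small $\beta$.

Put $\tau=\frac12\int x^2\varphi$. Taylor's formula and (3) give

$$\frac{\tau(2\pi\xi)^2}{1+C\beta^2\xi^2}\le\rho(\xi)\le\tau(2\pi\xi)^2.\tag{5}$$

Put $a=1/(2\sigma^2)$ and $w(x)=e^{-ax^2/2}$. The kernel of $T^*T$ is $c_\sigma w(x)w(y)e^{axy}$. For $v\in L^2$, with $\mu_k=\int x^kwv$, we therefore have

$$T^*Tv=c_\sigma w\sum_{k\ge0}\frac{a^k\mu_k}{k!}x^k,\qquad\|Tv\|^2=c_\sigma\sum_{k\ge0}\frac{a^k\mu_k^2}{k!}.\tag{6}$$

Let $b_k=(\sqrt a/2)^k/\sqrt{k!}$, and let $N$ be the largest integer with $b_N\ge\beta^2$. Then $N\to\infty$, and $\beta$ tends to zero faster than any power of $1/N$.

We need four lemmas.

**Lemma 6.** $V\le CN^8$.

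PROOF. Let $0\le\chi\le1$ be smooth, supported in $I$, and equal to $1$ for $|x|\le1-c_1N^{-2}$, with $|\chi^{(j)}|\le C_j(N^2/c_1)^j$. We choose the constant $c_1$ small.

By Nikolskii's inequality, $\int\chi P^2w\ge c\int_IP^2$ for polynomials $P$ of degree at most $2N$. Hence there is such a $P$ with
$$\int\chi PQw=\int_I(1-\chi)Qw\qquad\text{whenever }\deg Q\le2N.$$
Taking $Q=P$ and using Nikolskii's inequality again gives $\max_I|P|\le Cc_1\le1$.

The function $v=\chi(1+P)$ is therefore nonnegative, and $\|v''\|\le CN^4$ by Markov's inequality. The moments $\mu_k$ of $v-h$ are bounded and vanish for $k\le2N$. By (6),
$$\|T(v-h)\|^2\le C\sum_{k>2N}a^k/k!\le b_{N+1}^2<\beta^4 .$$
Use $v$ in the definition of $V$. ■

Let $N_-$ be the even integer in $\{N-41,N-40\}$, and let $N_+=N+40$.

**Lemma 7.** We have

$$|\langle t_kw,u-h\rangle|\le CN^{-16}\,10^{k-N_-}\quad(k\le N_-),\qquad\int R^{N_-}uw\le C.\tag{7}$$

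Moreover $q=wG$, where $G=\sum_kG_kt_k$ is entire and

$$|G_k|\le CN^{-15}\,10^{N_+-k}\qquad(k>N_+).\tag{8}$$

PROOF. The coefficient of $x^{k-2j}$ in $t_k$ has modulus at most $\binom{k-j}{j}2^{k-2j}$. Since $(k-j)!^2\le k!\,(k-2j)!$,
$$\sum_j\frac{(k-2j)!}{a^{k-2j}}\binom{k-j}{j}^2\,4^{k-2j}\le b_k^{-2}\sum_j\frac{(a/4)^{2j}}{j!^2}\le Cb_k^{-2}.$$
By (6), the Cauchy–Schwarz inequality and Lemmas 3(c) and 6,
$$|\langle t_kw,u-h\rangle|\le CN^4\,b_N/b_k.$$
The first bound in (7) follows, because $b_{j+1}/b_j=\sqrt a/(2\sqrt{j+1})$.

The case $k=0$ gives $\int uw\le C$. The case $k=N_-$ then gives the second bound, since $t_{N_-}\ge-1$ on $I$ and $t_{N_-}\ge R^{N_-}/2$ outside $I$.

By (6), $G$ is entire and $|G(\zeta)|\le C\beta^{-2}N^4e^{a|\zeta|^2/2}$. On $\mathcal E_r$ we have $|\zeta|^2\le r^2/4+1$. For $k>N$, take $r^2=4k/a$ in the bound for Chebyshev coefficients. Stirling's formula gives
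$$|G_k|\le CN^4k^{1/4}\,b_k/b_{N+1},$$
which implies (8). ■

Write $\Pi=\sum_{k\le N_+}G_kt_k$. By (8), both $G-\Pi$ and its derivative are $O(N^{-13})$ on $I$.

We record a consequence of (7). Put $\delta=N^{-1.9}$ and $I_\delta=[-1-\delta,1+\delta]$. Let $\vartheta$ be supported in $I_\delta$, with $|\vartheta|\le C$. Suppose that a polynomial $P$ of degree at most $N_-/2$ satisfies $|\vartheta/w-P|\le e$ on $I_\delta$, where $e\le1$. Then

$$|\langle\vartheta,u-h\rangle|\le C(e+N^{-16}).\tag{9}$$

Indeed, the Chebyshev coefficients of $P$ are bounded, so $\langle Pw,u-h\rangle=O(N^{-16})$. The difference $\vartheta-Pw$ contributes at most $Ce$ on $I_\delta$. Outside $I_\delta$ we have $|P|\le CNR^{N_-/2}$. By (7), the contribution of that region is at most
$$CN\,R(1+\delta)^{-N_-/2}\le CN\exp(-cN^{0.05}).$$

**Lemma 8.** $V\ge cN^{5.7}$ and $\max_I|\Pi|\le N^{20}$.

PROOF. Choose $\theta\in C_c^\infty(-1,1)$ with $\int\theta=\int x\theta=0$ and $\int_{-1}^0\theta=1$. Put $\vartheta(x)=\theta((x-1)/\delta)$. The $j$-th derivative of $\alpha\mapsto(\vartheta/w)((1+\delta)\cos\alpha)$ is $O(\delta^{-j/2})$. Jackson's theorem thus allows $e=O(N^{-0.05j})$ in (9), for any fixed $j$.

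Since $\langle\vartheta,h\rangle=\delta$, we obtain $\langle\vartheta,u\rangle\ge\delta/2$. Lemma 4(b) gives $\|Lu\|^2\ge c\delta^{-3}$, which is the first claim.

Let $S=\max_I|q|$. We may assume $S\ge1$. Markov's inequality gives $|q'|\le CN^2S$ on $I$. Apply Lemmas 3(a) and 4(a) to the translates of $\psi_\lambda$ supported in $I$, with $\lambda=N^{-5}$. This yields
$$q\le CN^{17}+CN^{-3}S\quad\text{on }I.$$
Since $\int_Iq=V\ge0$, a bound of the same form holds for $\int_I|q|$. The bound on $q'$ also gives $\int_I|q|\ge cN^{-2}S$. Hence $S\le CN^{19}$. ■

**Lemma 9.** Fix $M$. If $\beta$ is small enough and $\|u\|\le M$, then
$$\max_{\mathcal E_r}|G|\le CN^{4.5}\,r^N\qquad(2\le r\le8).$$

PROOF. Constants may now depend on $M$. We show that $\Pi$ is small on most of $I$, and then pass to the ellipses.

*Step 1: a local inequality.* Let $N^{-2}\le\lambda\le1$. Let $0\le\chi\le1$ be smooth and supported in $[-2,2]$, with $|\chi^{(j)}|\le C_j\lambda^{-j}$. We claim that

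$$\langle q,\chi\rangle\le C\lambda^{-4},\qquad\langle q,\chi^4u\rangle\ge-C\lambda^{-4}.\tag{10}$$

The first inequality follows from $\langle q,\chi\rangle\le\langle u,L^2\chi\rangle$ and (5). For the second, Taylor's formula for $\chi^4(x-\beta y)$ gives
$$L(\chi^4u)=\chi^4Lu+(\chi^4)'A_1+(\chi^4)''A_2+A_3 ,$$
where $\|A_2\|\le C$, $\|A_3\|\le C\beta\lambda^{-3}$, and
$$A_1(x)=\beta^{-1}\int y\,\big(u(x-\beta y)-u(x)\big)\varphi(y)\,dy.$$
By the Cauchy–Schwarz inequality,
$$A_1^2\le C\beta^{-2}\int\big(u(\cdot-\beta y)-u\big)^2\varphi(y)\,dy=C\big(2uLu-L(u^2)\big).$$
Put $Z=\|\chi^2Lu\|$. Integrating against $\chi^2$ and using $|L(\chi^2)|\le C\lambda^{-2}$ gives $\|\chi A_1\|^2\le C(Z+\lambda^{-2})$. Also $|(\chi^4)'|\le C\lambda^{-1}\chi^3$ and $|(\chi^4)''|\le C\lambda^{-2}\chi^2$. Therefore
$$\langle Lu,L(\chi^4u)\rangle\ge Z^2-CZ\big(\lambda^{-1}Z^{1/2}+\lambda^{-2}\big)-C\beta\lambda^{-3}\sqrt V\ge-C\lambda^{-4}.$$
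Lemma 3(a) now gives (10).

*Step 2: good windows.* Fix a small $\eta>0$ and a large $K$, and cut $I$ into $\lfloor N/K\rfloor$ equal *windows*. Put
$$p=\Big\lceil\frac{100\log N}{\log\log N}\Big\rceil,\qquad J=\Big\lceil\frac{256M^2(p+1)}{\eta}\Big\rceil .$$
Cut each window into $J$ equal *cells*, of length $\lambda=N^{-1+o(1)}$. Call a cell *charged* if the mean of $u$ on it is at least $1/8$. Call a charged cell *exceptional* if $|q|>N^{4.1}$ throughout its $\lambda$-neighborhood.

A window is *good* if:

- (i) it lies in $[-1+\eta,1-\eta]$;
- (ii) the mean of $u^2$ on it is at most $M^2/\eta$;
- (iii) the mean of $u$ on it is at least $1/4$;
- (iv) it contains no exceptional cell.

The windows violating (i) or (ii) have total length at most $3\eta+o(1)$.

Let the windows violating (iii) have total length $\ell$, and let $\vartheta$ be the sum of the tent functions of height $1$ based on them. Then $\langle\vartheta,h-u\rangle\ge\ell/4$. Jackson's theorem and (9) give $\ell\le C/K+o(1)$. We choose $K$ so that $\ell\le\eta$.

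On the neighborhood of an exceptional cell, $q$ has constant sign. For each sign, choose $\chi$ as in Step 1, equal to $1$ on the exceptional cells of that sign and supported in their neighborhoods. By (10), these cells have total length at most $C\lambda^{-4}N^{-4.1}$. The windows violating (iv) have total length at most $J$ times this, which is $o(1)$.

Altogether, the good windows cover $I$ except for a set of length at most $5\eta$.

*Step 3: interpolation.* Consider a good window. By (ii), (iii) and the Cauchy–Schwarz inequality, at least a fraction $\eta/(64M^2)$ of its cells are charged. There are thus at least $4(p+1)$ charged cells. Taking every fourth one, we find points $x_0<\dots<x_p$ within distance $\lambda$ of the window such that
$$|x_i-x_j|\ge|i-j|\lambda,\qquad|\Pi(x_i)|\le CN^{4.1}.$$
On the window, the moduli of the Lagrange basis polynomials for these points have sum at most
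$$\sum_{i=0}^p\frac{(J+2)^p}{i!\,(p-i)!}=\frac{(2J+4)^p}{p!}\le C^p=N^{o(1)}.$$

By (i), the complex disc of radius $\sqrt{\log N}/N$ about the midpoint of the window lies inside $\mathcal E_r$, with $r=1+C\sqrt{\log N}/N$. Bernstein's inequality and Lemma 8 give $|\Pi|\le N^{21}$ on this disc. By Cauchy's estimates, $\Pi$ differs from its Taylor polynomial of degree $p$ by at most
$$N^{21}\big(C/\sqrt{\log N}\big)^p\le1$$
within distance $\lambda$ of the window. Interpolating that Taylor polynomial at the $x_i$, we obtain $|\Pi|\le N^{4.2}$ on every good window.

*Step 4: the ellipses.* Consider the polynomial $F(z)=z^{N_+}\Pi((z+1/z)/2)$. On the unit circle, $|F|\le N^{20}$ everywhere. Moreover $|F|\le N^{4.2}$ outside a set of measure $O(\sqrt\eta)$, where the implied constant is absolute.

The function $\log|F|$ is subharmonic, and the Poisson kernel is at most $3$ for $|z|\le1/2$. If $\eta$ is a sufficiently small absolute constant, it follows that $|F(z)|\le N^{4.5}$ for $|z|\le1/2$. Hence $|\Pi|\le N^{4.5}r^{N_+}$ on $\mathcal E_r$ for $r\ge2$. By (8), $|G-\Pi|\le Cr^{N_+}$ on $\mathcal E_r$ for $r\le8$. ■

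PROOF OF THEOREM 5. Suppose that $\|u\|\le M$ along a sequence $\beta\downarrow0$. We construct a nonnegative function $z$ that violates Lemma 3(b).

*Truncation and smoothing.* Let $u_1=(\mathbb 1_{[-5/2,5/2]}*\psi_{1/2})\,u$. By Lemma 4(c),
$$\|Lu_1\|\le\sqrt V+CV^{1/4}.$$
Since $|\hat\psi(\xi)|\le(1+c\xi^2)^{-1}$, (5) provides a constant $K_0$ such that $y=\psi_{K_0\beta}*u_1$ satisfies $\tau\|y''\|\le\|Lu_1\|$. The function $y$ is smooth, nonnegative and supported in $(-4,4)$.

*Stretching the jumps.* Define the polynomials
$$\Psi(x)=x+\frac1N\int_0^x\Big(1-\frac{15}8(1-t^2)^2\Big)dt,\qquad m(x)=1-\frac{45}{16N}(1-x^2)^2 .$$
For large $N$, the map $\Psi$ is an increasing diffeomorphism on $[-4,4]$ that fixes $\pm1$. On that interval, $m>0$ and
$$m^2(\Psi')^{-3}=1-3/N+O(N^{-2}).$$
Define $z$ by $z\circ\Psi=my$ on $[-4,4]$, and by zero elsewhere. Then
$$z''\circ\Psi=my''/(\Psi')^2+O(1/N)\,(|y'|+|y|).$$
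Change variables, and use (5) and $\|y'\|^2\le\|y\|\,\|y''\|$. This gives
$$\|Lz\|\le\tau\|z''\|\le(1-1/N)\sqrt V+CV^{1/4}.$$
By Lemma 8, $V^{1/4}/N\to\infty$. Hence

$$\|Lz\|^2\le V-\frac V{2N}.\tag{11}$$

*The effect on the fit term.* Put $\tilde q=(q\circ\Psi)\,m\Psi'$, so that $\langle q,z\rangle=\int\tilde q\,y$. We split $y=(y-u_1)+(u_1-h)+h$.

First, Lemma 3(c) gives $|\tilde q''|\le C\beta^{-2}\sqrt V$ on $[-4,4]$. Since $\psi$ is even,
$$\Big|\int\tilde q\,(y-u_1)\Big|\le C\sqrt V.$$

Second, $R>3$ outside $[-2,2]$ and $R<6$ on $[-3,3]$. Thus (7) gives
$$|\langle t_kw,u_1-h\rangle|\le\begin{cases}C\,3^{k-N_-},&k\le N_-,\\ C\,6^{k-N_-},&k>N_-.\end{cases}$$
For $r=2$ and $r=7$, the curve $\Psi(\mathcal E_r)$ lies inside $\mathcal E_{r+C/N}$. By Lemma 9, the entire function $\tilde q/w$ is bounded by $CN^{4.5}r^N$ on $\mathcal E_r$. Its $k$-th Chebyshev coefficient is therefore at most $CN^{4.5}\min(2^{N-k},7^{N-k})$. Summing over $k$,
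$$\Big|\int\tilde q\,(u_1-h)\Big|\le CN^{4.5}.$$

Third, $\int\tilde q\,h=\langle q,h\rangle-\langle q,z_0\rangle$, where $z_0=(1-m)\circ\Psi^{-1}$ on $I$ and $z_0=0$ elsewhere. The function $z_0$ is nonnegative and has double zeros at $\pm1$, so it is bounded in $H^2$. Lemma 3(a) gives $\langle q,z_0\rangle\le C\sqrt V$.

Since $\sqrt V\le CN^4$, the three estimates give $\langle q,z-h\rangle\ge-CN^{4.5}$. Lemma 3(b) and (11) then imply $V\le CN^{5.5}$, which contradicts Lemma 8. ■

### 4.2 Case II: densities just below the threshold

**Theorem 10.** Assume (A1) and (A2), and let $\gamma\in H^j$ for every $j$. For each $s\in[0,d)$ there are $\kappa>0$ and a probability density $f_\circ\in H^s\cap C^\infty$ such that
$$\|f_\beta^+[g_\circ]\|\ge c\,\beta^{-\kappa}\qquad\text{for all small }\beta.$$
Consequently, $f^+_\beta[g_\circ]\to f_\circ$ in $L^2$ for all densities $f_\circ\in H^s$ if and only if $s\ge d$.

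The hypothesis covers Gaussian, Cauchy and all other stable noises. The density will be a sum of widely separated humps. Each hump is a cluster of heavy peaks next to a single very light and very narrow peak. The light peak carries nearly all of the penalty, and relieving it makes the solution concentrate.

In this subsection $\delta$ is a free small parameter, and constants do not depend on it.

**Lemma 11.** There is $\kappa>0$ with the following property. For every small $\delta$ there is a nonnegative $h\in C_c^\infty(0,1)$ such that $\int h\le C$, $\|h\|_{H^s}\le\delta^{-8}$, and
$$\|u_\beta[h]\|>\delta^{-10}\qquad\text{whenever }\delta/2\le\beta^\kappa\le\delta.$$

PROOF. Fix an integer $k\ge288/(d-s)$. Define $W$, $m$ and $E$ by
$$m=W^{s+1/2},\qquad mW^2=\delta^{2k+3},\qquad E=m^2W^{-2d-1}=W^{-2(d-s)}.$$
Then $W=o(\delta)$ and $E\ge\delta^{-256}$. Define $\kappa$, which does not depend on $\delta$, by $\delta^{d/\kappa}=\delta^{4k+4}E^{-1/2}$. For the stated values of $\beta$,

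$$\beta^d\sqrt E\asymp\delta^{4k+4},\qquad\beta\le W.\tag{12}$$

The last inequality holds because $\beta^d\le\delta^{4k+4}W^{d-s}$ and $\delta^{4k+4}\le W^s$.

With $x_i=i\delta^2$, set
$$h=\sum_{i=1}^k\psi_{\delta^3}(\cdot-x_i)+m\,\psi_{W/2}(\cdot-\delta).$$
Scaling gives $\|h\|_{H^s}\le C\delta^{-15/2}$. By Lemma 4(a), $V\le\|Lh\|^2\le CE$. Suppose, for a contradiction, that $\|u\|\le\delta^{-10}$.

*Step 1: locating the mass of $u$.* Choose a Schwartz function $\omega\ge0$ with $\omega(0)=1$, whose Fourier transform is supported in an interval where $|\hat\gamma|\ge1/2$. Let $P$ be a polynomial of degree $2k+2$ with bounded coefficients. The Fourier transform of $P\omega$ is supported in the same interval, so (12) gives

$$|\langle P\omega,u-h\rangle|\le C\|T(u-h)\|\le C\delta^{4k+4}.\tag{13}$$

Take first
$$P(x)=\big(\delta^4/16-(x-x_i)^2\big)(x-\delta)^2\prod_{j\ne i}(x-x_j)^2.$$
The $i$-th heavy peak contributes at least $c\delta^{4k+2}$ to $\langle P\omega,h\rangle$. The other heavy peaks contribute $O(\delta^{4k+4})$, and the light peak contributes $O(\delta^{4k+3})$. Now $P\omega\le C\delta^{4k+2}$ on $I_i=[x_i-\delta^2/4,\,x_i+\delta^2/4]$, and $P\omega\le0$ elsewhere. Since $u\ge0$, (13) gives

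$$\int_{I_i}u\ge c\qquad(1\le i\le k).\tag{14}$$

Take next $P(x)=(W^2-(x-\delta)^2)\,Q(x)$, where $Q(x)=\prod_j(x-x_j)^2$. The light peak contributes at least $c\delta^{4k+3}$, and the heavy peaks contribute $O(\delta^{4k+4})$. Thus $\langle P\omega,u\rangle\ge c\delta^{4k+3}$.

Choose an even smooth $\theta$, supported in $[-3,3]$ and of integral zero, with
$$\theta(t)\ge2(1-t^2)\ \text{ for }|t|\le1,\qquad\theta(t)\ge\tfrac12(1-t^2)\ \text{ for }1\le|t|\le3.$$
This is possible because the minorant has negative integral and is negative near $\pm3$. For $|x-\delta|\le3W$, the function $Q\omega$ stays within a factor $2$ of $(Q\omega)(\delta)\asymp\delta^{2k}$. Hence, for all $x$,
$$(P\omega)(x)\le(Q\omega)(\delta)\,W^2\,\theta\big((x-\delta)/W\big).$$
It follows that $\langle\theta((\cdot-\delta)/W),u\rangle\ge cm$. Lemma 4(b) gives $V\ge\|Lu\|^2\ge cE$.

*Step 2: $q''$ is large.* Obtain $z$ from $h$ by replacing $\psi_{W/2}$ with $\psi_{KW}$. For a large constant $K$, Lemma 4(a) gives $\|Lz\|^2\le V/2$. By Lemma 3(b), $\langle q,h-z\rangle\ge V/4$. The function $h-z$ has zero integral and zero first moment, so Taylor's formula yields

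$$E\le CmW^2\max_{[0,2\delta]}|q''|=C\delta^{2k+3}\max_{[0,2\delta]}|q''|.\tag{15}$$

*Step 3: $q$ nearly vanishes at many points.* Cut $I_i$ into seven consecutive intervals on which $u$ has equal integrals. By (14) and $\|u\|\le\delta^{-10}$, each has length at least $4\lambda$, where $\lambda=c\delta^{20}$.

Let $\Delta$ be the second, fourth or sixth of these intervals. Let $\chi$ be the indicator of the $\lambda/2$-neighborhood of $\Delta$, convolved with $\psi_{\lambda/2}$. Then $\int\chi u\ge c$. By Lemmas 3(a) and 4(c),
$$\langle q,\chi u\rangle\ge-\|Lu\|\,\|L(\chi u)-\chi Lu\|\ge-C\big(\delta^{-50}E^{1/2}+\delta^{-25}E^{3/4}\big).$$
By Lemmas 3(a) and 4(a), the average of $q$ against a translate of $\psi_\lambda$ supported in $\Delta$ is at most $C\delta^{-50}E^{1/2}$. The intermediate value theorem now provides a point of the $\lambda$-neighborhood of $\Delta$ where

$$|q|\le C\delta^{-25}E^{3/4}.\tag{16}$$

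Each $I_i$ therefore contains three points satisfying (16), at mutual distance at least $\lambda$.

*Step 4: $q''$ is small.* Keep three of these points in each of $I_1,\dots,I_4$, and two in each remaining $I_i$. Let $P$ be the polynomial of degree at most $2k+3$ that interpolates $q$ at these $2k+4$ points.

Each Lagrange basis polynomial has a denominator of modulus at least $c\lambda^2\delta^{2(2k+1)}$. The second derivative of its numerator is $O(\delta^{2k+1})$ on $[0,2\delta]$. By (16),
$$\max_{[0,2\delta]}|P''|\le C\delta^{-2k-66}E^{3/4}.$$

By Rolle's theorem, every derivative of $q-P$ of order at most $2k+3$ vanishes somewhere in $[0,2\delta]$. Lemma 3(c) and (12) then give
$$\max_{[0,2\delta]}|(q-P)''|\le(2\delta)^{2k+2}\,\|q^{(2k+4)}\|_\infty\le C\delta^{-2k-2}E.$$

Inserting both bounds in (15), we obtain
$$E\le C(\delta^{-63}E^{3/4}+\delta E)\le C\delta E,$$
because $E\ge\delta^{-256}$. This is impossible for small $\delta$. ■

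The next lemma shows that distant humps do not interfere.

**Lemma 12.** Let $h\in L^2$, and suppose that $\|u_\beta[h]\|>A$ for all $\beta$ in a compact set $B\subset(0,1]$. There is $D>0$ such that $\|u_\beta[h+r]\|>A$ for all $\beta\in B$ and all $r$ with $\|r\|\le1$ that vanish on $[-D,D]$.

PROOF. The conditions (4) are equivalent to $u=(u-\beta^{2d}\nu)_+$, that is, to

$$u=(k_\beta*u+T^*Th)_+.\tag{17}$$

Here $k_\beta$ is the kernel of $C_\beta+C_\beta^*-C_\beta^*C_\beta-T^*T$. It belongs to $L^1$ and depends continuously on $\beta$ in that norm.

If the lemma fails, there are $\beta_i\to\beta$ in $B$ and $r_i\rightharpoonup0$ such that $u_i=u_{\beta_i}[h+r_i]$ has norm at most $A$. We may assume $u_i\rightharpoonup u_\infty$, so that $\|u_\infty\|\le A$.

Convolution with an integrable function turns weak convergence in $L^2$ into strong convergence in $L^2_{\rm loc}$. We can therefore pass to the limit in (17). This gives $u_\infty=u_\beta[h]$, a contradiction. ■

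PROOF OF THEOREM 10. For large $j$, let $\delta_j=2^{-j}$, and let $h_j$ be $\delta_j^9$ times the function given by Lemma 11 for $\delta_j$. Then $\|h_j\|_{H^s}\le\delta_j$, and
$$\|u_\beta[h_j]\|>1/\delta_j\qquad\text{for }\delta_{j+1}\le\beta^\kappa\le\delta_j.$$

Let $D_j$ be the corresponding distance from Lemma 12. Choose $a_j$ with $a_{j+1}-a_j\ge D_j+D_{j+1}+2$, and put $h=\sum_jh_j(\cdot-a_j)$. This function is nonnegative, smooth, integrable and in $H^s$.

Lemma 12 and translation invariance give $\|u_\beta[h]\|\ge\beta^{-\kappa}/2$ for all small $\beta$. Take $f_\circ=h/\int h$ and apply Proposition 1. The final assertion follows with Theorem 2. ■

## 5 Comparisons

### Constrained versus unconstrained mollification

**Corollary 13.** Let $f_\circ$, $\gamma$ and $\varphi$ be as in Theorem 5, or as in the example of Theorem 10. Let $g_n$ be any $L^2$-valued estimator of $g_\circ$. If $\beta_n\to0$ is a deterministic sequence for which $\|\Phi_{\beta_n}\|_\infty\,\mathbb E\|g_n-g_\circ\|$ is bounded, then
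$$\mathbb E\|f^+_{\beta_n}[g_n]-f_\circ\|\longrightarrow\infty.$$

PROOF. By Proposition 1, the expectation is at least
$$\|f^+_{\beta_n}[g_\circ]\|-\|f_\circ\|-C\|\Phi_{\beta_n}\|_\infty\,\mathbb E\|g_n-g_\circ\|.\qquad■$$

The proof of Theorem 7 in [10] chooses $\beta_n$ so that this product tends to zero. With the same data and the same parameters, the unconstrained risk thus tends to zero while the constrained risk tends to infinity. The hypothesis of that theorem also allows $g_n=g_\circ$, and in that case no sequence $\beta_n\downarrow0$ makes the constrained method converge.

Taking the positive part of $f_\beta[g_n]$ after the minimization never increases the $L^2$ error. In our examples this simple correction is consistent for the parameter choice of [10].

### Tikhonov versus mollification

Classical Tikhonov regularization remains convergent under a closed convex constraint (Neubauer [13]). In the present setting, the proof of Theorem 2 with $\rho\equiv1$ and $h=f_\circ$ shows this for every density in $L^2$. Both methods stay stable under the positivity constraint. For the smooth noises of Theorem 10, only Tikhonov regularization stays convergent for all square integrable densities.

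## 6 Conclusion and perspectives

For smooth noise, the consistency theorem of [10] extends to nonnegative mollification on $H^d$, and on no Sobolev space of lower order. Under Gaussian noise, and for even mollifiers with a finite fourth moment, it already fails for the uniform density. The cause is the regularization error, since the instability index still controls the sensitivity to the data.

Several questions remain. Theorem 5 gives no rate of divergence. By Lemma 6 the growth is at most a power of $\log(1/\beta)$, so it may be hard to see in simulations. The densities of Theorem 10 have unbounded support, and we do not know whether the same threshold holds for compactly supported ones. Corollary 13 does not cover parameter choices for which the amplified data error is unbounded. We have also not studied the additional constraint $\int v=1$.

## 7 Appendix: reminders

The following facts are classical; see DeVore and Lorentz [3] and Trefethen [14]. Here $I=[-1,1]$.

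### 7.1 Chebyshev polynomials

The polynomial $t_k$ is defined by $t_k(\cos\alpha)=\cos k\alpha$. For $k\ge1$,
$$t_k(x)=\sum_{0\le j\le k/2}(-1)^j\frac{k}{2(k-j)}\binom{k-j}{j}(2x)^{k-2j}.$$
Put $R(x)=1$ on $I$, and $R(x)=|x|+\sqrt{x^2-1}$ for real $x\notin I$. For such $x$,
$$R(x)^k/2\le|t_k(x)|\le R(x)^k.$$

For $r>1$, let $\mathcal E_r=\{(z+1/z)/2:|z|=r\}$. On this ellipse, $|t_k|\le r^k$. An entire function $G$ has a locally uniformly convergent expansion $\sum_kG_kt_k$, with
$$|G_k|\le2\max_I|G|,\qquad|G_k|\le2r^{-k}\max_{\mathcal E_r}|G|.$$

### 7.2 Polynomial inequalities

For a polynomial $P$ of degree at most $n$:

- (Markov) $\max_I|P'|\le n^2\max_I|P|$;
- (Nikolskii) $\max_I|P|\le(n+1)\|P\|_{L^2(I)}$;
- (Bernstein) $|P|\le r^n\max_I|P|$ on and inside $\mathcal E_r$.

Jackson's theorem states the following. If $\alpha\mapsto F(\cos\alpha)$ has a weak $j$-th derivative bounded by $A$, then for every $n\ge1$ some polynomial of degree at most $n$ approximates $F$ on $I$ within $C_jAn^{-j}$. Other intervals are handled by rescaling.
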